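# Characterizing the error of Gaussian moment closure in noisy, recurrent neuronal networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this note, we ask how the error of the Gaussian moment equations of Hennequin and Lengyel depends on the connectivity $\mathbf W$. We treat stationary rate networks with constant input, non-degenerate white noise, a convex nonlinearity and no self-connections. We first show that the equations underestimate a weighted total variance in every such network with at least one synapse. We then show, with no stability assumption, that they underestimate the variance by a fixed amount on a subspace of dimension proportional to the network size. This needs bounded single-neuron moments and gains, few large singular values in $\mathbf W$, and a fixed fraction of neurons that sample the nonlinearity and have outgoing weights of norm of order one. Finally, for contracting networks with a Lipschitz nonlinearity, bounded $\|\mathbf W\|$ and bounded mean potentials, the trace-norm error of the covariance matrix lies between two constant multiples of $\sum_{ij}W_{ij}^2$. The constants do not depend on network size, and the connectivity need not be random or symmetric.

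**Contents.** 1 Introduction · 2 Theoretical results · 3 Examples

## 1 Introduction

Hennequin and Lengyel (2016) obtained closed equations for the means and covariances of a stochastic rate network by treating each pair of membrane potentials as jointly Gaussian. Their equations accept any connectivity and allow large fluctuations. The justification offered is that pairs are nearly Gaussian in large networks. Here we ask which property of the connectivity actually controls the error. In particular, can some wiring, perhaps finely tuned, make the errors due to different synapses cancel?

We answer this for stationary networks with white noise, a convex nonlinearity and no self-connections. If the network is also contracting, with bounded slopes, connectivity norm and mean potentials, then the true covariance $\boldsymbol\Sigma$ and its prediction $\hat{\boldsymbol\Sigma}$ obey

$$c\sum_{ij}W_{ij}^2\;\le\;\|\boldsymbol\Sigma-\hat{\boldsymbol\Sigma}\|_*\;\le\;C\sum_{ij}W_{ij}^2 .$$

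Here $\|\cdot\|_*$ is the trace norm, which is the largest summed absolute error in the variances of an orthonormal set of read-outs. Within this class no wiring cancels the error, and the relative error vanishes exactly when the mean squared weight is $o(1/N)$. We also prove a lower bound of order $N$ that replaces contraction by bounds on single-neuron moments and gains. It allows supralinear neurons, multistability, and the few large singular values typical of balanced networks.

The closure is a form of statistical linearization (Caughey, 1963). Its tendency to underestimate variances is familiar from engineering examples (Roberts and Spanos, 1990), and its error in large structures has been studied numerically (Micaletti et al., 1998). For random networks with weights of size $N^{-1/2}$, dynamic mean-field theory predicts an extra source of variability that the closure omits (Sompolinsky et al., 1988; Schuecker et al., 2018). The closest work is that of Shen and Hu (2025) and Clark (2026). They describe the effect of this source on the full covariance matrix, by an ansatz and by the cavity method, and Clark notes that a naive Gaussian closure misses it. Those results concern typical random couplings in the large-$N$ limit. Rigorous upper bounds exist for related approximations of Gibbs measures (Basak and Mukherjee, 2017; Katsevich and Rigollet, 2024), the former under a condition on the sum of squared couplings. We know of no earlier lower bound that is uniform over connectivities.

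Our derivation starts from the classical identity relating stationary Fisher information to the divergence of the drift (Bogachev and Röckner, 1995). As in the Cramér–Rao inequality, it turns the covariance error into a measure of non-Gaussianity of the *whole* population. The main new step bounds each neuron's share of that non-Gaussianity from below by its outgoing squared weights. Section 2 gives the derivations and collects the three resulting theorems. Section 3 works through two examples.

## 2 Theoretical results

**Notations.** Vectors and matrices are bold, $\mathbf e_j$ is the $j$th coordinate vector, and $|\cdot|$ is the Euclidean norm. For matrices, $\|\cdot\|$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_*$ are the operator, Frobenius and trace norms. Stationary averages are written $\langle\cdot\rangle$, and $\|X\|_p=\langle|X|^p\rangle^{1/p}$. Quantitative assumptions are expressed through one number $K\ge1$. The letters $c,C$ denote positive constants that depend only on $K$ and may change from line to line.

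### 2.1 Model setup

The $N$ potentials obey

$$d\mathbf u=\mathbf b(\mathbf u)\,dt+d\boldsymbol\chi,\qquad \mathbf b(\mathbf u)=\mathbf T^{-1}\left[-\mathbf u+\mathbf h+\mathbf Wf(\mathbf u)\right],\tag{1}$$

where $\mathbf T={\rm diag}(\tau_1,\dots,\tau_N)$, the input $\mathbf h$ is constant, and $\boldsymbol\chi$ is a Wiener process with covariance $2\mathbf D$ per unit time. We assume throughout that:

- $W_{ii}=0$ for all $i$;
- the eigenvalues of $\mathbf T$ and $\mathbf D$ lie in $[1/K,K]$;
- $f$ is convex, non-decreasing, not affine, and of polynomial growth.

This includes $f(u)=k\lfloor u\rfloor_+^n$ for every $n\ge1$. We write $f'$ for the right derivative.

By a *stationary state* we mean a stationary distribution of (1) with finite moments of all orders. Its mean is $\mathbf m$, its covariance is $\boldsymbol\Sigma$, and $\tilde{\mathbf u}=\mathbf u-\mathbf m$. A *test function* is a smooth function all of whose derivatives grow at most polynomially. For any test function $G$, Itô's formula gives

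$$\langle LG\rangle=0,\qquad L=\sum_{il}D_{il}\,\partial_i\partial_l+\mathbf b\cdot\nabla .\tag{2}$$

In particular, $\langle\mathbf b\rangle=0$.

A *closure solution* is a fixed point $(\boldsymbol\mu,\hat{\boldsymbol\Sigma})$, with $\hat{\boldsymbol\Sigma}\succ0$, of the white-noise equations of Hennequin and Lengyel:

$$\boldsymbol\mu=\mathbf h+\mathbf W\boldsymbol\nu,\qquad \mathbf J\hat{\boldsymbol\Sigma}+\hat{\boldsymbol\Sigma}\mathbf J^{\rm T}+2\mathbf D=0,\qquad \mathbf J=\mathbf T^{-1}[\mathbf W{\rm diag}(\boldsymbol\gamma)-\mathbf I].\tag{3}$$

The rate $\nu_i$ and gain $\gamma_i$ are the averages of $f$ and $f'$ under $\mathcal N(\mu_i,\hat\Sigma_{ii})$. We set $\mathbf P=\hat{\boldsymbol\Sigma}^{-1}$.

### 2.2 A sum rule for the covariance error

We use the following theorem (Bogachev and Röckner, 1995; see also Bogachev et al., 2015, Section 3.1). Suppose $\mathbf D=\mathbf I$ and the drift is square integrable under a stationary distribution. Then that distribution has a density $p$ with $\sqrt p\in H^1(\mathbb R^N)$. Moreover, $\nabla p/p$ is the orthogonal projection of $\mathbf b$, in $L^2(p)$, onto the closure of the gradients of smooth, compactly supported functions.

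Define the score $\boldsymbol\rho=-\nabla p/p$. After a linear change of variables, the theorem gives $\langle\boldsymbol\rho^{\rm T}\mathbf D\boldsymbol\rho\rangle=-\langle\boldsymbol\rho\cdot\mathbf b\rangle$ for general $\mathbf D$. It also justifies the integration by parts

$$\langle\rho_jG\rangle=\langle\partial_jG\rangle\tag{4}$$

for locally Lipschitz $G$ whose gradient grows at most polynomially. Thus $\langle\boldsymbol\rho\rangle=0$ and $\langle\boldsymbol\rho\,\tilde{\mathbf u}^{\rm T}\rangle=\mathbf I$.

Since $W_{ii}=0$, both $\nabla\cdot\mathbf b$ and ${\rm tr}\,\mathbf J$ equal $-{\rm tr}\,\mathbf T^{-1}$. Therefore

$$\langle\boldsymbol\rho^{\rm T}\mathbf D\boldsymbol\rho\rangle={\rm tr}\,\mathbf T^{-1}={\rm tr}(\mathbf D\mathbf P).$$

The first equality uses (4). The second follows on multiplying the Lyapunov equation in (3) by $\mathbf P$ and taking the trace. So the network and its Gaussian approximation have the same total Fisher information.

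For symmetric $\mathbf Q$, expanding the square now gives

$$\mathcal E(\mathbf Q)\equiv\big\langle|\mathbf D^{1/2}(\boldsymbol\rho-\mathbf Q\tilde{\mathbf u})|^2\big\rangle={\rm tr}(\mathbf D\mathbf P)-2\,{\rm tr}(\mathbf D\mathbf Q)+{\rm tr}(\mathbf Q\mathbf D\mathbf Q\boldsymbol\Sigma).\tag{5}$$

Two choices of $\mathbf Q$ give the sum rule in its two forms:

$$\mathcal E(\mathbf P)={\rm tr}\big[\mathbf P\mathbf D\mathbf P(\boldsymbol\Sigma-\hat{\boldsymbol\Sigma})\big],\qquad \mathcal E(\boldsymbol\Sigma^{-1})={\rm tr}\big[\mathbf D(\hat{\boldsymbol\Sigma}^{-1}-\boldsymbol\Sigma^{-1})\big].\tag{6}$$

Each left-hand side measures how far the score of the $N$-dimensional distribution is from being linear.

### 2.3 Lower bound for a single neuron

We now show that a neuron with outgoing synapses cannot have a nearly linear score. The marginal density $p_j$ of $u_j$ is absolutely continuous, with $\sup p_j\le\int|p_j'|\le\|\rho_j\|_2$. Define the mean curvature

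$$\beta_j=\int p_j\,df'.$$

It equals $\langle f''(u_j)\rangle$ for smooth $f$, and $k\,p_j(0)$ for threshold-linear $f$.

**Lemma.** *Fix $j$, a vector $\mathbf q$ and a unit vector $\mathbf a$, and let $\mathbf w=\mathbf T^{-1}\mathbf W\mathbf e_j$. Suppose that:*

1. *$|\mathbf w|$, $|\mathbf q|$ and $\|f'(u_j)\|_4$ are at most $K$;*
2. *$\|\mathbf e\cdot\tilde{\mathbf u}\|_2$ and $\|\mathbf e\cdot\mathbf b\|_2$ are at most $K$ for $\mathbf e\in\{\mathbf e_j,\mathbf a,\mathbf q\}$;*
3. *$\beta_j\ge1/K$ and $\mathbf a\cdot\mathbf w\ge|\mathbf w|/K$.*

*Then $\|\rho_j-\mathbf q\cdot\tilde{\mathbf u}\|_2\ge c\,|\mathbf w|$.*

*Proof.* Write $g=f'(u_j)$, $z=\mathbf q\cdot\tilde{\mathbf u}$ and $s=\rho_j-z$. We may assume $\|s\|_2\le1$, so that $\|\rho_j\|_2\le K+1$. Note that $w_j=0$ and $\partial_j\mathbf b=g\,\mathbf w-\mathbf e_j/\tau_j$.

As $f''$ may be a measure, we define, for test functions $G$,

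$$\langle f''G\rangle\equiv\langle g\,(\rho_jG-\partial_jG)\rangle.\tag{7}$$

By (4), this has its usual meaning when $f$ is smooth. Mollifying $f$ in (7), with $p$ held fixed, shows that $\langle f''G\rangle\ge0$ whenever $G\ge0$. For $G=1$, integration by parts gives $\beta_j$.

*Step 1: an exact identity.* Let $\delta G=zG-\partial_jG$. This is the operator of Stein's method, and (4) gives $\langle\delta G\rangle=-\langle sG\rangle$. Its commutator with $L$ is

$$AG\equiv L\delta G-\delta LG=(\mathbf q\cdot\mathbf b)\,G+(\mathbf d+g\,\mathbf w)\cdot\nabla G,\qquad\mathbf d=2\mathbf D\mathbf q-\mathbf e_j/\tau_j .$$

Averaging and using (2) yields $\langle AG\rangle=\langle s\,LG\rangle$.

We apply this to $G=\delta F$, where $F$ is a test function with $\langle F\rangle=0$. The three parts of $A\delta F$ are

$$\begin{aligned}(\mathbf q\cdot\mathbf b)\,\delta F&=\delta[(\mathbf q\cdot\mathbf b)F]+(g\,\mathbf q\cdot\mathbf w-q_j/\tau_j)F,\\ \mathbf d\cdot\nabla\delta F&=\delta[\mathbf d\cdot\nabla F]+(\mathbf d\cdot\mathbf q)F,\\ g\,\mathbf w\cdot\nabla\delta F&=g\,\delta[\mathbf w\cdot\nabla F]+g\,(\mathbf q\cdot\mathbf w)F.\end{aligned}$$

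Constant multiples of $F$ average to zero, and $\langle g\,\delta G\rangle=\langle f''G\rangle-\langle sgG\rangle$ by (7). Hence

$$\langle f''\,\mathbf w\cdot\nabla F\rangle+2(\mathbf q\cdot\mathbf w)\langle gF\rangle=\big\langle s\,(L\delta F+AF)\big\rangle.\tag{8}$$

We will choose $F$ so that the left side is at least $c|\mathbf w|$, while $\|L\delta F+AF\|_2\le C$.

*Step 2: the covariance $\theta=\langle g\,\tilde u_j\rangle$ is at least $c$.* Let $(u_j^\circ,g^\circ)$ be an independent copy of $(u_j,g)$, and put $X=|g-g^\circ|$. Since $\beta_j={\rm cov}(g,\rho_j)$, we have $\|X\|_2\ge c$. Also $\|X\|_4\le2K$, so Hölder's inequality $\|X\|_2^3\le\|X\|_1\|X\|_4^2$ gives $\langle X\rangle\ge c$.

The bound on $p_j$ gives $\Pr(|u_j-u_j^\circ|\le t)\le Ct$. Because $f'$ is non-decreasing,

$$2\theta=\langle X\,|u_j-u_j^\circ|\rangle\ge t\,\big(\langle X\rangle-\|X\|_2\sqrt{Ct}\,\big).$$

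A small $t$, depending only on $K$, gives $\theta\ge c$.

*Step 3: the choice of $F$.* Set

$$\ell=(\mathbf a-\lambda\mathbf e_j)\cdot\tilde{\mathbf u},\qquad\lambda=\langle g\,\mathbf a\cdot\tilde{\mathbf u}\rangle/\theta .$$

Then $|\lambda|\le C$ and $\langle\ell\rangle=\langle g\ell\rangle=0$. Since $w_j=0$, we also have $\mathbf w\cdot\nabla\ell=\mathbf a\cdot\mathbf w$. Taking $F=\ell$ would thus make the left side of (8) equal to $\beta_j\,\mathbf a\cdot\mathbf w$. We truncate $\ell$ so that second moments control the right side.

Let $\mathbf V=(\tilde u_j,\ \mathbf a\cdot\tilde{\mathbf u},\ z)\in\mathbb R^3$. Fix a smooth $\zeta:\mathbb R^3\to[0,1]$, equal to 1 on the unit ball and to 0 outside the ball of radius 2. For $R\ge1$, put

$$\zeta_R=\zeta(\mathbf V/R),\qquad F=\ell\zeta_R-\langle\ell\zeta_R\rangle .$$

Chebyshev's inequality gives $\Pr(|\mathbf V|>R)\le C/R^2$. By Hölder's inequality with exponents $(4,2,4)$,

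$$|\langle gF\rangle|=\big|{\rm cov}\big(g,\ell(1-\zeta_R)\big)\big|\le CR^{-1/2}.$$

Next, $|\ell|\le C|\mathbf V|$, and $\nabla\zeta_R$ is of size at most $C/R$ and supported on $R\le|\mathbf V|\le2R$. Hence

$$|\mathbf w\cdot\nabla F-\mathbf a\cdot\mathbf w|\le C|\mathbf w|\,(1-\zeta_{R/2}).$$

By (7) and the same Hölder inequality,

$$\langle f''(1-\zeta_{R/2})\rangle\le\|g\|_4\|\rho_j\|_2\Pr(|\mathbf V|>R/2)^{1/4}+C/R\le CR^{-1/2}.$$

By the positivity of (7), the left side of (8) is therefore at least $(K^{-2}-CR^{-1/2})|\mathbf w|$. Fix $R$, depending only on $K$, so that this is at least $|\mathbf w|/(2K^2)$.

*Step 4: the right side of (8).* Both $F$ and $\delta F$ are functions of $\mathbf V$ with first and second derivatives bounded by $C$, and $|F|\le C$. It follows that

$$|L\delta F|+|AF|\le C\,\big(1+|g|+|b_j|+|\mathbf a\cdot\mathbf b|+|\mathbf q\cdot\mathbf b|\big).$$

This has $L^2$ norm at most $C$. The Cauchy–Schwarz inequality in (8) now gives $|\mathbf w|\le C\|s\|_2$. ∎

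As a first consequence, both quantities in (6) are strictly positive when $\mathbf W\ne0$. Indeed, if either vanished, the score would be linear and $p$ would be Gaussian. Every $\beta_j$ would then be positive, since $f$ is not affine. Take a neuron with $\mathbf w\neq0$, set $\mathbf a=\mathbf w/|\mathbf w|$, and enlarge $K$ until the Lemma applies. Its conclusion contradicts the linearity of $\rho_j$.

### 2.4 Large networks without a stability assumption

We next add up the contributions of many neurons. Let $\boldsymbol\Pi$ project onto the eigenspaces of $\mathbf W\mathbf W^{\rm T}$ with eigenvalue at most $K^2$. Then $\mathbf B=\boldsymbol\Pi\mathbf W$ is the connectivity with its large modes removed. We assume:

- **(A1)** $\|\mathbf W\|_{\rm F}^2\le KN$, all gains satisfy $|\gamma_i|\le K$, and
$$\sum_i\Big[{\rm var}(u_i)+{\rm var}\big((\mathbf Wf(\mathbf u))_i\big)+\langle f'(u_i)^4\rangle\Big]\le KN.$$
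- **(A2)** At least $N/K$ neurons have both $\beta_j\ge1/K$ and $|\mathbf B\mathbf e_j|\ge1/K$.
- **(A3)** At most $\epsilon N$ singular values of $\mathbf W$ exceed $K$.

Assumption (A3) accommodates Dale's law. For example, the random excitatory/inhibitory matrices of Hennequin and Lengyel, with the diagonal removed, are with high probability a rank-one matrix plus a matrix of bounded norm.

We claim that if $\epsilon$ is small enough in terms of $K$, then $\boldsymbol\Sigma-\hat{\boldsymbol\Sigma}$ has more than $\epsilon N$ eigenvalues above $\epsilon$. Suppose it does not, for some $\epsilon<1/4$. We will construct a matrix $\mathbf Q$ with $cN\le\mathcal E(\mathbf Q)\le C\sqrt\epsilon\,N$.

**Two bounds on the closure.** Multiplying the Lyapunov equation by $\mathbf P$ on both sides gives ${\rm tr}(\mathbf P\mathbf D\mathbf P)=-{\rm tr}(\mathbf P\mathbf J)$. Hence

$$\|\mathbf P\|_{\rm F}\le K\|\mathbf J\|_{\rm F}\le C\sqrt N .$$

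If $\mathbf T^{-1}\mathbf y$ lies in the range of $\boldsymbol\Pi$, then $|\mathbf J^{\rm T}\mathbf y|\le C|\mathbf y|$, and so

$$|\mathbf y|^2/K\le\mathbf y^{\rm T}\mathbf D\mathbf y=-(\mathbf J^{\rm T}\mathbf y)\cdot(\hat{\boldsymbol\Sigma}\mathbf y)\le C|\mathbf y|\,|\hat{\boldsymbol\Sigma}\mathbf y|.\tag{9}$$

Such $\mathbf y$ form a subspace of codimension at most $\epsilon N$. Thus at most $\epsilon N$ eigenvalues of $\hat{\boldsymbol\Sigma}$ lie below some $c_0=c_0(K)>0$.

**Upper bound on $\mathcal E(\mathbf Q)$.** Consider the span of the eigenvectors of $\hat{\boldsymbol\Sigma}$ with eigenvalue at least $c_0$. Intersect it with the span of the eigenvectors of $\boldsymbol\Sigma-\hat{\boldsymbol\Sigma}$ with eigenvalue at most $\epsilon$. The resulting subspace has codimension at most $2\epsilon N$. Let the columns of $\mathbf U$ be an orthonormal basis of it, and set

$$\mathbf Q=\mathbf U(\mathbf U^{\rm T}\hat{\boldsymbol\Sigma}\mathbf U)^{-1}\mathbf U^{\rm T}.$$

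Then $\|\mathbf Q\|\le1/c_0$ and $\mathbf Q\hat{\boldsymbol\Sigma}\mathbf Q=\mathbf Q$, so (5) becomes

$$\mathcal E(\mathbf Q)={\rm tr}[\mathbf D(\mathbf P-\mathbf Q)]+{\rm tr}[\mathbf Q\mathbf D\mathbf Q(\boldsymbol\Sigma-\hat{\boldsymbol\Sigma})].$$

For the first term, note that $\boldsymbol\Pi'=\mathbf I-\hat{\boldsymbol\Sigma}^{1/2}\mathbf Q\hat{\boldsymbol\Sigma}^{1/2}$ is an orthogonal projector of rank at most $2\epsilon N$. So $\mathbf P-\mathbf Q=\mathbf P^{1/2}\boldsymbol\Pi'\mathbf P^{1/2}$ is positive semidefinite, with trace at most $\sqrt{2\epsilon N}\,\|\mathbf P\|_{\rm F}$.

For the second term, $\mathbf Q\mathbf D\mathbf Q$ is positive semidefinite and its range lies in the chosen subspace. This term is therefore at most $\epsilon\,{\rm tr}(\mathbf Q\mathbf D\mathbf Q)\le C\epsilon N$. Altogether, $\mathcal E(\mathbf Q)\le C\sqrt\epsilon\,N$.

**Lower bound on $\mathcal E(\mathbf Q)$.** By (A1) and $\langle\mathbf b\rangle=0$, both $\langle|\tilde{\mathbf u}|^2\rangle$ and $\langle|\mathbf b|^2\rangle$ are at most $CN$. Each matrix $\mathbf S\in\{\mathbf I,\mathbf T\mathbf B,\mathbf Q\}$ has norm at most $C$, so

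$$\sum_j\Big(\|\mathbf S\mathbf e_j\cdot\tilde{\mathbf u}\|_2^2+\|\mathbf S\mathbf e_j\cdot\mathbf b\|_2^2\Big)\le CN.$$

The sums of $|\mathbf W\mathbf e_j|^2$ and of $\langle f'(u_j)^4\rangle$ obey the same bound. By Markov's inequality, all these summands are at most a constant $C$ for all but $N/(2K)$ neurons.

At least $N/(2K)$ of the neurons in (A2) remain. For each of them, take

$$\mathbf q=\mathbf Q\mathbf e_j,\qquad\mathbf a=\mathbf T\mathbf B\mathbf e_j/|\mathbf T\mathbf B\mathbf e_j|.$$

The denominator is at least $K^{-2}$, and $\mathbf a\cdot\mathbf w=|\mathbf B\mathbf e_j|^2/|\mathbf T\mathbf B\mathbf e_j|\ge K^{-2}$. The Lemma thus applies with a larger constant that depends only on $K$, and gives $\|\rho_j-\mathbf q\cdot\tilde{\mathbf u}\|_2\ge c$.

Summing over these neurons gives $\mathcal E(\mathbf Q)\ge cN$. This contradicts the upper bound for small $\epsilon$, and proves the claim.

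### 2.5 Matching bounds for contracting networks

We now find the exact order of the error under a stability condition. Let $\mathbf J_{\boldsymbol\alpha}=\mathbf T^{-1}[\mathbf W{\rm diag}(\boldsymbol\alpha)-\mathbf I]$. In place of (A1)–(A3), we assume:

- **(B1)** $\|\mathbf W\|\le K$, $\ 0\le f'\le k$ for some $k\le K$, and $f'(K)-f'(-K)\ge1/K$.
- **(B2)** Some symmetric $\mathbf M$ with eigenvalues in $[1/K,K]$ satisfies $\mathbf M\mathbf J_{\boldsymbol\alpha}+\mathbf J_{\boldsymbol\alpha}^{\rm T}\mathbf M\preceq-\mathbf I/K$ for all $\boldsymbol\alpha\in[0,k]^N$.

Assumption (B1) covers threshold-linear neurons, and power laws continued linearly beyond some rate. Assumption (B2) holds, for instance, with $\mathbf M=\mathbf T$ when $k\|\mathbf W\|\le1-1/K$.

Any difference $\mathbf b(\mathbf u)-\mathbf b(\mathbf v)$ equals $\mathbf J_{\boldsymbol\alpha}(\mathbf u-\mathbf v)$ for some such $\boldsymbol\alpha$. Hence

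$$2(\mathbf u-\mathbf v)^{\rm T}\mathbf M\,[\mathbf b(\mathbf u)-\mathbf b(\mathbf v)]\le-|\mathbf u-\mathbf v|^2/K.\tag{10}$$

A diffusion with constant noise that satisfies (10) has a unique stationary distribution, and every Lipschitz function $G$ obeys

$$\langle e^{G-\langle G\rangle}\rangle\le e^{C\,{\rm Lip}(G)^2},\qquad{\rm var}(G)\le C\,{\rm Lip}(G)^2 .\tag{11}$$

This is the transportation inequality of Djellout et al. (2004, Theorem 5.6), applied to $\mathbf M^{1/2}\mathbf u$, in the dual form of Bobkov and Götze (1999). It also applies to the linear dynamics with drift matrix $\mathbf J_{\boldsymbol\alpha}$, and $\|e^{t\mathbf J_{\boldsymbol\alpha}}\|\le Ce^{-ct}$.

**The closure has exactly one solution.** For $\boldsymbol\alpha\in[0,k]^N$, let $\mathbf S_{\boldsymbol\alpha}\succ0$ solve the Lyapunov equation with $\mathbf J_{\boldsymbol\alpha}$. The average of $\mathbf b$ under $\mathcal N(\boldsymbol\mu,\mathbf S_{\boldsymbol\alpha})$ satisfies (10) as a function of $\boldsymbol\mu$. It therefore has a unique zero $\boldsymbol\mu_{\boldsymbol\alpha}$, which is continuous in $\boldsymbol\alpha$. The gains of $\mathcal N(\boldsymbol\mu_{\boldsymbol\alpha},\mathbf S_{\boldsymbol\alpha})$ define a continuous map of $[0,k]^N$ into itself. Brouwer's theorem gives a fixed point, which solves (3).

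Given a solution, let $\mathbf v$ be the stationary Gaussian process $d\mathbf v=\mathbf J(\mathbf v-\boldsymbol\mu)\,dt+d\boldsymbol\chi$. Define the residual $\xi_i(\mathbf x)=f(x_i)-\nu_i-\gamma_i(x_i-\mu_i)$, so that

$$\mathbf b(\mathbf x)=\mathbf J(\mathbf x-\boldsymbol\mu)+\mathbf T^{-1}\mathbf W\boldsymbol\xi(\mathbf x).\tag{12}$$

The residual $\boldsymbol\xi(\mathbf v)$ has mean zero. By Gaussian integration by parts, it is uncorrelated with every variable that is jointly Gaussian with $\mathbf v$.

Let $\mathbf v'$ come from a second solution, driven by the same noise. Stationarity of $(\mathbf v-\mathbf v')^{\rm T}\mathbf M(\mathbf v-\mathbf v')$, together with this orthogonality, gives

$$\big\langle(\mathbf v-\mathbf v')^{\rm T}\mathbf M[\mathbf b(\mathbf v)-\mathbf b(\mathbf v')]\big\rangle=0.$$

By (10), $\mathbf v=\mathbf v'$. The analogous contraction for gradient dynamics is due to Lambert et al. (2022).

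**Upper bound.** Take $\mathbf u$ and $\mathbf v$ jointly stationary and driven by the same noise, which (10) makes possible. By (12),

$$\tfrac{d}{dt}(\mathbf u-\mathbf v)=\mathbf b(\mathbf u)-\mathbf b(\mathbf v)+\mathbf T^{-1}\mathbf W\boldsymbol\xi(\mathbf v).$$

By (11), both $\|\boldsymbol\Sigma\|$ and $\|{\rm cov}\,\boldsymbol\xi(\mathbf v)\|$ are at most $C$. Stationarity of $(\mathbf u-\mathbf v)^{\rm T}\mathbf M(\mathbf u-\mathbf v)$, (10) and the Cauchy–Schwarz inequality then give

$$\langle|\mathbf u-\mathbf v|^2\rangle\le C\langle|\mathbf W\boldsymbol\xi(\mathbf v)|^2\rangle\le C\|\mathbf W\|_{\rm F}^2.\tag{13}$$

Let $\mathbf E={\rm cov}(\boldsymbol\xi(\mathbf u),\mathbf u)$. Since ${\rm cov}(\boldsymbol\xi(\mathbf v),\mathbf v)=0$,

$$\mathbf E={\rm cov}\big(\boldsymbol\xi(\mathbf u)-\boldsymbol\xi(\mathbf v),\mathbf u\big)+{\rm cov}\big(\boldsymbol\xi(\mathbf v),\mathbf u-\mathbf v\big).$$

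For any random vectors, Cauchy–Schwarz applied to each row gives $\|{\rm cov}(\mathbf x,\mathbf y)\|_{\rm F}^2\le\langle|\mathbf x|^2\rangle\,\|{\rm cov}\,\mathbf y\|$. As $\boldsymbol\xi$ is $k$-Lipschitz, (13) yields $\|\mathbf E\|_{\rm F}\le C\|\mathbf W\|_{\rm F}$.

Now apply (2) to $\tilde u_i\tilde u_l$ and use (12). With $\mathbf X=\mathbf T^{-1}\mathbf W\mathbf E$, we get

$$\mathbf J\boldsymbol\Sigma+\boldsymbol\Sigma\mathbf J^{\rm T}+2\mathbf D+\mathbf X+\mathbf X^{\rm T}=0.$$

Subtracting (3) and solving,

$$\boldsymbol\Sigma-\hat{\boldsymbol\Sigma}=\int_0^\infty e^{t\mathbf J}(\mathbf X+\mathbf X^{\rm T})\,e^{t\mathbf J^{\rm T}}dt .$$

Since $\|\mathbf X\|_*\le K\|\mathbf W\|_{\rm F}\|\mathbf E\|_{\rm F}$, we conclude that $\|\boldsymbol\Sigma-\hat{\boldsymbol\Sigma}\|_*\le C\|\mathbf W\|_{\rm F}^2$.

**Lower bound.** We first show that $|m_j|\le K$ implies $\beta_j\ge c$. Applying (2) to functions of $u_j$ gives $D_{jj}\,p_j'=p_j\,\langle b_j\mid u_j\rangle$. The drift $b_j$ has mean zero and Lipschitz constant at most $C$. By Jensen's inequality and (11),

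$$\int_{p_j>0} p_j\,e^{|p_j'|/p_j}\le\langle e^{|b_j|/D_{jj}}\rangle\le C_1,\qquad C_1=C_1(K).$$

By Chebyshev's inequality, there are a point $|x_0|\le C$ and an integer $0\le l_0\le C$ with $p_j(x_0)\ge e^{-l_0}$. Move away from $x_0$ in either direction. For $l\ge l_0$, let $\Delta_l$ be the distance between the first points at which $p_j$ equals $e^{-l}$ and $e^{-l-1}$.

On that interval $p_j\ge e^{-l-1}$, and $|p_j'|/p_j$ has average at least $1/\Delta_l$. Jensen's inequality gives

$$C_1\ge e^{-l-1}\Delta_l\,e^{1/\Delta_l}\ge e^{-l-1}e^{1/(2\Delta_l)},\qquad\text{so}\qquad\Delta_l\ge\frac1{2(l+1+\log C_1)}.$$

These lower bounds have a divergent sum, so at most $C$ levels are crossed within distance $|x_0|+K$ of $x_0$. Thus $p_j\ge c$ on $[-K,K]$, and (B1) gives $\beta_j\ge c$.

Here $\boldsymbol\Pi=\mathbf I$, so (9) gives $\|\mathbf P\|\le C$. For each $j$ with $|m_j|\le K$ and $\mathbf w\ne0$, apply the Lemma with $\mathbf q=\mathbf P\mathbf e_j$ and $\mathbf a=\mathbf w/|\mathbf w|$. Its moment assumptions follow from (11). Summing over $j$ and using (6),

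$$c\sum_{j:\,|m_j|\le K}|\mathbf W\mathbf e_j|^2\le\mathcal E(\mathbf P)\le\|\mathbf P\mathbf D\mathbf P\|\,\|\boldsymbol\Sigma-\hat{\boldsymbol\Sigma}\|_*\le C\|\boldsymbol\Sigma-\hat{\boldsymbol\Sigma}\|_* .$$

### 2.6 Summary of results

Under the assumptions of Section 2.1, we have proved the following.

> **Theorem 1 (sign of the error; Sections 2.2–2.3).** If $\mathbf W\ne0$, every stationary state and every closure solution satisfy
> $${\rm tr}\big[\hat{\boldsymbol\Sigma}^{-1}\mathbf D\hat{\boldsymbol\Sigma}^{-1}(\boldsymbol\Sigma-\hat{\boldsymbol\Sigma})\big]>0,\qquad{\rm tr}(\mathbf D\boldsymbol\Sigma^{-1})<{\rm tr}(\mathbf D\hat{\boldsymbol\Sigma}^{-1})=\sum_i\frac1{\tau_i}.$$

> **Theorem 2 (extensive error; Section 2.4).** For each $K$ there is an $\epsilon>0$ with the following property. If a stationary state and a closure solution satisfy (A1)–(A3), then there is a subspace of dimension greater than $\epsilon N$ in which every unit vector $\mathbf y$ obeys
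> $${\rm var}(\mathbf y\cdot\mathbf u)>\mathbf y^{\rm T}\hat{\boldsymbol\Sigma}\mathbf y+\epsilon .$$

> **Theorem 3 (exact order of the error; Section 2.5).** Under (B1)–(B2), the stationary state and the closure solution exist and are unique, and
> $$c\sum_{j:\,|m_j|\le K}\ \sum_iW_{ij}^2\;\le\;\|\boldsymbol\Sigma-\hat{\boldsymbol\Sigma}\|_*\;\le\;C\sum_{ij}W_{ij}^2,$$
> where $c,C>0$ depend only on $K$.

In Theorem 3, ${\rm tr}\,\boldsymbol\Sigma$ is of order $N$, because $\|\boldsymbol\Sigma\|\le C$ and ${\rm tr}\,\boldsymbol\Sigma^{-1}\le CN$ by (6). Along any sequence of such networks with fixed $K$ and all $|m_j|\le K$, we therefore have

$$\frac{\|\boldsymbol\Sigma-\hat{\boldsymbol\Sigma}\|_*}{{\rm tr}\,\boldsymbol\Sigma}\to0\quad\Longleftrightarrow\quad\frac1N\sum_{ij}W_{ij}^2\to0 .$$

Dense weights of size $1/N$ meet this condition. Dense weights of size $N^{-1/2}$ do not.

The proofs of Theorems 1 and 2 never use the self-consistency of $\boldsymbol\gamma$. They apply to the Lyapunov equation in (3) with any gains, bounded by $K$ in the case of Theorem 2. Even the exact mean slopes $\langle f'(u_i)\rangle$ would not remove the error.

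**Note on scope.** The theorems do not cover transients, self-connections or temporally correlated noise, and the upper bound does not cover unbounded slopes. We do not claim that $\boldsymbol\Sigma\succeq\hat{\boldsymbol\Sigma}$. The constants are not optimized and may be small. There is thus no conflict with the good agreement that Hennequin and Lengyel found in simulations, which used temporally correlated noise.

## 3 Examples

We close with two networks in which $\mathbf T=\mathbf D=\mathbf I$ and $f(u)=k\lfloor u\rfloor_+^n$. In the first, the error can be computed exactly. In the second, Theorem 2 applies at arbitrary coupling strength.

### 3.1 Feedforward network with asymptotically Gaussian pairs

Take two layers of $N/2$ neurons. The first receives only noise, so its potentials are independent standard Gaussians with autocorrelation $e^{-|t|}$. It projects to the second through an orthogonal Hadamard matrix with entries $\pm\sqrt{2/N}$.

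The synaptic part of each second-layer potential is a sum of independent terms with uniformly small weights. By Lyapunov's central limit theorem, every pair of centred potentials, at any two times, is asymptotically Gaussian as $N\to\infty$.

In the notation of (12), and with shared noise,

$$\mathbf u(t)-\mathbf v(t)=\mathbf W\int_0^\infty e^{-t'}\boldsymbol\xi(\mathbf v(t-t'))\,dt'.$$

The right side is uncorrelated with $\mathbf v$. Let $\Lambda(x)$ be the covariance of the rates of two standard Gaussian potentials with correlation $x$, and let $\gamma$ be the first-layer gain. Each first-layer residual has autocovariance $\Lambda(x)-\gamma^2x$ at $x=e^{-|t|}$. Hence

$$\boldsymbol\Sigma-\hat{\boldsymbol\Sigma}=\kappa\,\mathbf W\mathbf W^{\rm T},\qquad\kappa=\int_0^1[\Lambda(x)-\gamma^2x]\,dx .$$

So the trace-norm error is exactly $\kappa\sum_{ij}W_{ij}^2$. The function $\Lambda$ is the curve that Hennequin and Lengyel approximate by a cubic, and $\kappa$ is the area between this curve and its tangent at the origin.

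For $k=1$, the formulas of Cho and Saul (2009) give the following values, where $\vartheta=\pi/2+\arcsin x$.

| $n$ | $2\pi\,[\Lambda(x)+\nu^2]$ | retained variance $\gamma^2/2$ | missed variance $\kappa$ | fraction missed |
|---|---|---|---|---|
| 1 | $\sqrt{1-x^2}+x\vartheta$ | $\frac18$ | $\frac3{16}-\frac1{2\pi}$ | 18% |
| 2 | $3x\sqrt{1-x^2}+(1+2x^2)\vartheta$ | $\frac1\pi$ | $\frac7{12}-\frac{11}{9\pi}$ | 38% |

The last column is the share of the synaptically transmitted variance that the closure misses. It does not depend on $N$ or $k$, although pairs become Gaussian as $N$ grows.

### 3.2 Strongly connected, supralinear inhibitory network

Let $n\ge2$ and $h_i=h_0$. Take any directed graph without self-connections in which each neuron receives at most $d$ synapses and makes between 1 and $d$. Give every synapse the weight $-w_0$, where $w_0>0$ is arbitrarily large.

Fix an initial condition, and let $\mathbf y$ solve (1) with $\mathbf W=0$ and the same noise. Since $f$ is non-negative and non-decreasing,

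$$y_i-Z_i\le u_i\le y_i,\qquad Z_i(t)=\int_0^te^{-(t-t')}\sum_l|W_{il}|\,f(y_l(t'))\,dt'.$$

Here $Z_i$ is independent of $y_i$. As $t\to\infty$, their joint law forgets the initial condition, and their limiting moments are bounded independently of $N$. The dynamics therefore do not explode, and a stationary distribution exists by the Krylov–Bogoliubov argument. Every stationary distribution has moments of all orders and satisfies the moment bound in (A1).

The same comparison bounds $\Pr(u_i\ge1)$ from below, independently of $N$. Since $f''\ge2k$ on $[1,\infty)$, it also bounds $\beta_i$ from below. Finally, $\|\mathbf W\|\le dw_0$ and $|\mathbf W\mathbf e_j|\ge w_0$, so (A2) and (A3) hold with $\mathbf B=\mathbf W$.

Theorem 2 thus applies for any sufficiently large $K$, depending only on $n,k,d,w_0,h_0$. On every such graph, each closure solution with gains at most $K$ underestimates the variance by a fixed amount on a subspace of dimension proportional to $N$.
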